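# Negative Interval Correlations Induced by the Refractory Period in Integrate-and-fire Neurons Reset Near Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an absolute refractory period anticorrelates the interspike intervals of a leaky integrate-and-fire neuron driven by low-pass Gaussian currents, in two limits where the reset approaches the threshold. For one fast synapse, with a time constant comparable to the refractory period, the correlation is negative at every fixed lag. For a high threshold, a short refractory period and any number of synapses, we obtain all the limiting correlation coefficients explicitly. The first is negative and reaches about $-0.14$. In both limits the leading-order effect disappears without refractoriness.

## I. Introduction

Cortical neurons are driven by fluctuating synaptic currents that outlast an action potential. One interspike interval can therefore influence the next, and the sign of the resulting correlation is commonly used to identify its cause. Low-pass input is associated with positive correlations, and adaptation with negative ones.

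The firing rate of integrate-and-fire (IF) neurons with synaptic filtering has been studied in Refs. [1–4]. Andrieux and Monnai [5] included a refractory period $\tau_r$ comparable to the synaptic time $\tau_s$. They found that a fraction $e^{-\tau_r/\tau_s}$ of the mean current at threshold survives until the reset and raises the rate. Here we ask how this partial loss of memory affects the *order* of the intervals. One expects a dead time merely to weaken the positive correlations inherited from the input. We show that it creates negative ones when the reset is close to threshold.

We treat the leaky neuron in two limits.

(i) *One fast synapse.* Let $\epsilon^2=\tau_s/\tau_m\to0$ at fixed $\tau_r/\tau_s$, with the reset at a distance of order $\epsilon$ from threshold. The interval covariances, divided by the squared mean interval, converge. The limits are zero if $\tau_r=0$ and strictly negative at all lags otherwise (Theorem 1).

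(ii) *Any number of synapses with fixed time constants.* Let the threshold $\theta\to\infty$, with $\tau_r$ and the reset distance on the scale $1/\theta$. The serial correlation coefficients have explicit limits of order one (Theorem 2).

The mechanism is the same in both cases. A spike that ends a long interval comes with a larger current than an average spike, so it is less likely to be followed by another long interval.

Earlier theories of interval correlations under colored noise mostly assume weak noise with suprathreshold drive [6,7], or slow noise [8]. Negative correlations have been traced to anticorrelated input [7], adaptation [9] and network feedback [10]. The closest result we know is that low-pass noise can produce them in resonator neurons with a partly negative phase response [11]. None of these ingredients is present here. Bursts of refractory neurons reset near threshold were studied in Ref. [12] to obtain rates and spike autocorrelations.

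The proof of (i) uses the known solution of the Milne problem [13–15]. Its new ingredient is that the refractory period acts on the boundary-layer modes through a matrix with positive entries. The proof of (ii) builds on the classical description of high Gaussian excursions [16,17].

## II. IF neurons and interval statistics

We measure time in units of $\tau_m$ and potentials from the mean input. Below threshold,

$$\dot v=-v+I,\qquad I=\sum_{i=1}^d I_i,\qquad \tau_i\,dI_i=-I_i\,dt+\sqrt2\,\sigma_i\,dW_i ,\tag{1}$$

with independent Wiener processes $W_i$. A spike occurs when $v$ reaches $\theta$, which requires $I\ge\theta$. After a time $\tau_r\geq 0$ the potential restarts from $\eta<\theta$. The currents $\xi=(I_1,\dots,I_d)$ are never reset. We write $|\xi|=\sum|I_i|$, and $C,\kappa$ denote positive constants that may change from line to line.

The currents $\xi_n$ at successive spikes form a Markov chain. The interval following spike $n$ is $\tau_r+T_n$. A *stationary regime* is a stationary version of this chain with $\langle T\rangle<\infty$, and our results hold for every such regime. The serial correlation coefficients are

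$$\rho_j=\operatorname{Cov}(T_0,T_j)/\operatorname{Var}T_0 .$$

The *free process* $X=(v,\xi)$ is the solution of (1) without threshold. It is a stable linear diffusion with a nondegenerate stationary law, and so is its stationary time reversal. For both,

$$\|\text{law of }X(t)-\text{stationary law}\|_{\rm TV}\le C(1+|X(0)|)e^{-\kappa t}.\tag{2}$$

At fixed parameters one has the standard consequence $\Pr(T_n>t\mid\xi_n)\le C(1+|\xi_n|)e^{-\kappa t}$.

We also use Bulinskaya's lemma [18]: a $C^1$ process with locally bounded one-time densities is almost surely never tangent to a given level. Passage times, and the currents at those times, therefore depend almost surely continuously on the initial state and the coefficients.

**Lemma 1.** *A stationary regime exists. In every stationary regime,*

$$\langle e^{|\xi_0|}\rangle\le Cb\,(\tau_r+\langle T\rangle),\qquad b=1+\frac{1+|\eta|}{\tau_r+\theta-\eta},$$

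*where $C$ depends only on the synapses. In particular, all moments of $T$ are finite.*

*Proof.* Let $M_j=\sup_{[j,j+1]}|\xi|$. During $[j,j+1]$ the potential rises from $\eta$ to $\theta$ at speed at most $M_j+|\eta|$. This window thus contains at most $b(1+M_j)$ spikes, and the sum of $e^{|\xi_n|}$ over them is at most $Z_j=b(1+M_j)e^{M_j}$. The ergodic theorem, applied to the input and to the stationary chain, gives the bound.

For existence, start from a fixed $\xi_0$ and let $t_n$ be the spike times. Conditionally on the past at time $j$,

$$\mathbb E Z_j\le Cb\,e^{2|\xi(j)|},\qquad \mathbb E e^{2|\xi(j+1)|}\le\tfrac12e^{2|\xi(j)|}+C.$$

Summing over $j\le t_n$ gives, with constants that now depend on all parameters,

$$\sum_{i\le n}\mathbb E e^{|\xi_i|}\le C(1+\mathbb E t_n)\le C\sum_{i<n}(1+\mathbb E|\xi_i|).$$

The Cesàro means of $\mathbb E e^{|\xi_i|}$ are therefore bounded. The chain is Feller, so any limit point of the averaged laws is invariant. ∎

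## III. Interval correlations for a fast synapse

Take $d=1$ and $\tau_1=\epsilon^2$, and choose the voltage unit so that $\sigma_1=1$. We let $\epsilon\to0$ with

$$\theta\in\mathbb R,\qquad \delta=(\theta-\eta)/\epsilon>0,\qquad c=e^{-\tau_r/\epsilon^2}\in(0,1]\tag{3}$$

fixed. In the variables $x=(v-\theta)/\epsilon$, $z=\epsilon I$ and the fast time $t/\epsilon^2$,

$$dx=(z-\epsilon v)\,dt,\qquad dz=-z\,dt+\sqrt2\,dW .\tag{4}$$

The passage time is $S=T/\epsilon^2$ in these units. It remains finite at $\epsilon=0$, where $x+z$ is a Brownian motion.

Let $\varphi$ be the standard normal law and $\mathcal L=\partial_z^2-z\partial_z$. We write $\mu(g)$ for the mean of $g$ under a law $\mu$, and $\mathrm{id}(z)=z$. The refractory period and the passage across a distance $a>0$ act on functions of the current by

$$Pg(z)=\int g\big(cz+\sqrt{1-c^2}\,y\big)\,\varphi(dy),\qquad K_a^\epsilon g(z)=\mathbb E_{-a,z}\,g(z_S).$$

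We set $K_a=K_a^0$ and $w(z)=e^{z^2/3}$. Since $\mathcal Lw=(\frac23-\frac29z^2)w\le C-w$, we have $Pw\le w+C$ and, for finite stopping times $S'$,

$$\mathbb E\,w(z_{S'})+\mathbb E\int_0^{S'}w\,dt\le w(z_0)+C\,\mathbb ES'.\tag{5}$$

In the original time, $Y=(1-\epsilon^2)v+\epsilon z$ obeys $dY=-Y\,dt+\sqrt2\,dW$ exactly. Define $F$ by $F(0)=0$ and $F'(y)=e^{y^2/2}\int_{-\infty}^ye^{-u^2/2}du$, so that $F''-yF'=1$.

**Lemma 2.** *Fix $\lambda>1$. For small $\epsilon>0$, thresholds in a bounded set and any initial state below threshold,*

$$\mathbb ET=\mathbb EF(Y_T)-F(Y_0),\tag{6}$$

*and, for all $t\le\infty$,*

$$\mathbb E\,[e^xw]_{t\wedge S}+\mathbb E\int_0^{t\wedge S}e^xw\,dt\le\lambda e^{x_0}w(z_0)+C+\epsilon\,[w(z_0)+|v_0|].\tag{7}$$

*Inequality (7) also holds at $\epsilon=0$.*

*Proof.* Below threshold, $-C|Y|\le F(Y)\le Cw(z)^{1/2}$. For localizing times $T'\le T$, Dynkin's formula and (5) give

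$$\mathbb ET'\le C\,[w(z_0)+\epsilon^{-2}\mathbb ET']^{1/2}+C|Y_0| .$$

Hence $\mathbb ET\le C\epsilon^{-2}[w(z_0)+|v_0|]$. By (5) and $\mathbb EY_{T'}^2\le Y_0^2+2\mathbb ET$, the variables $F(Y_{T'})$ are bounded in $L^2$. This proves (6).

Next let $V=e^x(w-C_0e^z)$ and $\beta=-\epsilon v\ge-\frac12$. The generator of (4) maps $V$ to

$$e^x\Big[\big(\tfrac23-\tfrac29z^2+z+\beta\big)w-C_0(1+\beta)e^z\Big].$$

For large $C_0$ this is at most $-e^xw$ where $\beta\le\frac12$. Where $\beta>\frac12$ we have $x<-1/(4\epsilon^2)$, and the excess is at most $e^{-1/\epsilon}w$. Moreover $e^xw/\lambda-C\le V\le e^xw$. Dynkin's formula gives (7), the excess being controlled by (5) and the bound on $\mathbb ET$. ∎

*The boundary layer.* Let $\mathcal B$ be the space of continuous functions with finite norm $\sup|g|e^{-z^2/4}$. By (7) and Jensen's inequality, $K_a$ and $P$ are bounded on $\mathcal B$.

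The semigroup $K_a$ satisfies $K_aw\le Ce^{-a}w+C$. For $z$ in a bounded set and $a$ large, the laws $K_a(z,\cdot)$ overlap uniformly. Indeed, the Gaussian laws of $(x,z)$ at time 1 do so, and an earlier passage is improbable. These are the hypotheses of Harris' theorem [19]. It gives a unique invariant law $\nu$, carried by $z>0$, with $K_ag\to\nu(g)$ locally uniformly for $g\in\mathcal B$. Thus $\nu$ is the law of the current at threshold for a neuron that arrives from far below.

For $k=\pm\sqrt n$, $n\ge1$, introduce the modes

$$\chi_k(z)=k^{-n}e^{kz-n/2}\,\mathrm{He}_n(2k-z),\qquad -\mathcal L\chi_k=kz\chi_k .$$

This eigenvalue problem is a shifted harmonic oscillator, and it has no other solutions in $L^2(\varphi)$ with real $k\neq0$. Cramér's bound on Hermite polynomials gives $\|\chi_k\|_{\mathcal B}=O(n^{1/4})$. With $e_s(z)=e^{sz-s^2/2}$, the Hermite generating function gives

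$$\chi_k=k^{-n}\partial_t^n\big[e^{kt}e_{k-t}\big]_{t=0},\qquad \varphi(e_s\chi_k)=e^{ks}(1-s/k)^n .\tag{8}$$

Expanding in $s$, we find

$$\varphi(\chi_k)=1,\qquad \varphi(z\chi_k)=\varphi(\chi_k')=\varphi(z^2\chi_k)=0,\qquad \varphi(\chi_k'')=-1.$$

At $\epsilon=0$ the process $e^{kx}\chi_k(z)$ is a local martingale. For $k>0$ it is bounded in $L^{4/3}$ up to time $S$, by (7). Hence

$$K_a\chi_k=e^{-ka}\chi_k,\qquad \nu(\chi_k)=0\qquad(k>0).\tag{9}$$

The function $u=K_a\mathrm{id}$ solves $z\partial_au=\mathcal Lu$, is bounded in $L^2(\varphi)$, and equals $z$ at $a=0$, $z>0$. This is the Milne problem. Its solution is unique [15] and was found in Refs. [13,14]:

$$\Psi_a:=a-z+K_a\mathrm{id}=a-z+\alpha-\sum_{n\ge1}\beta_ne^{-\sqrt n\,a}\chi_{\sqrt n},\tag{10}$$

where $\alpha=-\zeta(1/2)$ and

$$\beta_n=\frac{n^{(n-1)/2}e^{-n/2}}{2\,n!}\lim_{M\to\infty}M^{n/2}e^{-2\sqrt{nM}}\prod_{i=1}^M\Big(1+\sqrt{n/i}\Big).$$

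The $\beta_n$ are positive and $O(n^{-5/4})$, so (10) converges in $\mathcal B$ for $a>0$.

*Limit of the covariances.* The spike-to-spike kernel is $PK_\delta^\epsilon$. Taking $\lambda<e^\delta$ in (7) shows that its invariant laws $\pi^\epsilon$ satisfy $\pi^\epsilon(w)\le C$.

At $\epsilon=0$ there is exactly one invariant law $\pi$. For $c=1$ it is $\nu$. For $c<1$, uniqueness holds because the laws $PK_\delta(z,\cdot)$ are mutually equivalent. The self-consistency argument of Ref. [5] amounts to setting $\pi=\nu$, as is appropriate for a distant reset. The correlations below come from the difference between these two laws.

**Lemma 3.** *Let $f_j=(K_\delta P)^j\Psi_\delta$. In the limit (3), for each $j\ge1$,*

$$\frac{\operatorname{Cov}(T_0,T_j)}{\langle T\rangle^2}\to\gamma_j:=\frac{\nu(f_j)}{\pi(P\Psi_\delta)}-1 .\tag{11}$$

*Proof.* Write $g_\epsilon\Rightarrow g$ if $g_\epsilon\to g$ locally uniformly, $g$ is continuous and $|g_\epsilon|\le Cw^{1/2}$. Then $Pg_\epsilon\Rightarrow Pg$ and $K_a^\epsilon g_\epsilon\Rightarrow K_ag$. The second statement follows from the almost sure continuity of the exit current and the uniform integrability given by (7). Every limit point of $\pi^\epsilon$ is therefore invariant, so $\pi^\epsilon\to\pi$.

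Taylor expansion of (6) shows that the mean passage time from a reset current $z$ is

$$\epsilon F'(\theta)\,[\delta-z+K_\delta^\epsilon\mathrm{id}(z)]+O(\epsilon^2w^{1/2}).$$

It follows that $\langle T\rangle\sim\epsilon F'(\theta)\,\pi(P\Psi_\delta)$, where $\pi(P\Psi_\delta)=\delta+(1-c)\pi(\mathrm{id})>0$. If $z_1$ is the current at the spike ending $T_0$, it also follows that

$$\mathbb E(T_j\mid z_1)=\epsilon F'(\theta)\,g_\epsilon(z_1),\qquad g_\epsilon\Rightarrow g=Pf_{j-1}.$$

Since $\nu(g)=\nu(f_j)$, it remains to prove that $\langle T_0\,g_\epsilon(z_1)\rangle/\langle T\rangle\to\nu(g)$.

By the Markov property, this ratio is the mean of $K^\epsilon_{|x|}g_\epsilon(z)$ under the normalized occupation measure $Q$ of one stationary passage. As $\langle S\rangle$ is of order $1/\epsilon$, (5) and (7) give $Q(w)\le C$ and $Q(e^xw)=O(\epsilon)$. Dynkin's formula for $Y^2$ gives $Q(Y^2)\le C/\epsilon$, so $\epsilon Q(|v|)\to0$.

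For fixed $a$, the region $x\ge-a$ thus contributes $o(1)$. From $x<-a$, stop first at the level $-a$. By (7), the current there has a $Q$-averaged $w$-moment bounded independently of $a$. For every $R$, the upper limit of the error is therefore at most

$$\sup_{|z|\le R}|K_ag-\nu(g)|+Cw(R)^{-1/2}.$$

Let $a\to\infty$ and then $R\to\infty$. ∎

*Action of the refractory period on the modes.* Every $g\in H^1(\varphi)$ has the full-range expansion

$$g=\varphi(z^2g)+\varphi(zg)\,z+\sum_kg_k\chi_k,\qquad g_k=\frac{\varphi(g'\chi_k')}{\varphi(\chi_k'^2)},\tag{12}$$

where $k$ takes both signs. To see this, give the subspace $\varphi(zf)=\varphi(z^2f)=0$ the inner product $\varphi(f'g')$. The symmetric form $\varphi(zfg)$ is compact on it. An eigenfunction with eigenvalue $t$ satisfies $t\mathcal Lf+zf=\lambda_1z+\lambda_2z^2$. Testing against $1$ and $z$ gives $\lambda_2=\lambda_1=0$, so the eigenfunctions are the $\chi_k$. The series converges in $H^1(\varphi)$, and hence in $\mathcal B$ by the Sobolev inequality for $ge^{-z^2/4}$.

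**Lemma 4.** *For $0<c<1$ and every mode $\chi_l$,*

$$P\chi_l=1-c^2+\sum_kp_{lk}\chi_k\qquad\text{with all }p_{lk}>0.\tag{13}$$

*For $\lambda>0$, the expansion (12) of $e^{-\lambda z^2}$ has no linear term, and its other coefficients are nonnegative.*

*Proof.* Write $[f,g]=\varphi(f\,Pg)$. This form is symmetric, and Gaussian integration by parts gives

$$\partial_c[f,g]=[f',g'],\qquad [-\mathcal Lf,g]=c[f',g'],\qquad [zf,g]=[f',g]+c[f,g'].$$

Let $p=\chi_k$ and $q=\chi_l$, and set

$$E=[p,q],\qquad G=\partial_cE=[p',q'],\qquad R_1=[p',q],\qquad R_2=[p,q'].$$

The constant and linear terms of (13) follow from the moments listed after (8). Since $(Pq)'=cPq'$, it remains to prove $G>0$.

Using $-\mathcal Lp=kzp$ and $-\mathcal Lq=lzq$, the three rules give

$$\begin{aligned}
cG&=k(R_1+cR_2)=l(R_2+cR_1),\\
c\,\partial_cR_2&=k\,(G+c[p,q'']),\qquad c\,\partial_cR_1=l\,(G+c[p'',q]),\\
c\,\partial_c(cG)&=kl\,[zp,zq]=kl\,\big(cE+(1+c^2)G+c[p'',q]+c[p,q'']\big).
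\end{aligned}$$

The first line determines $R_1$ and $R_2$ in terms of $G$. The second eliminates $[p'',q]$ and $[p,q'']$ from the third. We obtain

$$\partial_c(\omega G)+\frac{1-c^2}{c}\,G=E,\qquad \omega=-\frac{c\,(k-cl)(l-ck)}{k^2l^2(1-c^2)} .\tag{14}$$

In particular, $\omega\,\partial_cG=E$ at every zero of $G$ in $(0,1)$. By symmetry there are three cases.

* If $k=l$, then $G=[p',p']>0$ because $P$ is positive definite.

* If $kl<0$, then $\omega>0$. At $c=0$ we have $E=1$, $G=0$ and $\partial_cG=\varphi(p'')\varphi(q'')=1$. At a first positive zero of $G$ we would have $\partial_cG\le0$ and $E\ge1$, a contradiction.

* If $0<l<k$, then $\omega$ changes from negative to positive at $c_*=l/k$. By (8), with $n=k^2$ and $n'=l^2$,
$$E=\frac{e^{ckl}}{k^nl^{n'}}\,\partial_t^n\partial_s^{n'}e^{(k-cl)t+(l-ck)s+cts}\Big|_{t=s=0},$$
which is positive for $c\le c_*$. Equation (14) at $c_*$ then gives $G(c_*)>0$. At the zero of $G$ nearest to $c_*$ on either side, we would have $\omega\,\partial_cG\le0$ and $E>0$, again a contradiction.

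This proves (13).

Now let $l\to\infty$. Then $e^{ls}(1-s/l)^{l^2}\to e^{-s^2/2}$ locally uniformly in complex $s$, so (8) gives $E\to P\chi_k(0)$. This limit is therefore nondecreasing in $c$.

Consider $\mu_c=(1-c^2)^{-1/2}e^{-c^2z^2/[2(1-c^2)]}$. It satisfies $\varphi(\mu_cf)=Pf(0)$, whence

$$\varphi(\mu_c'\chi_k')=c\,\partial_cP\chi_k(0)\ge0 .$$

Also $\varphi(z\mu_c)=0$ and $\varphi(z^2\mu_c)>0$. Every $e^{-\lambda z^2}$ is a positive multiple of some $\mu_c$. ∎

*An invariant cone.* Let $\mathcal C$ be the closed convex cone in $\mathcal B$ generated by $1$ and the $\chi_k$ with $k>0$. Let $\mathcal C_+$ consist of the functions $f+t\chi_1$ with $f\in\mathcal C$ and $t>0$. By (10),

$$\Psi_{a+y}-\Psi_a\in\mathcal C_+\qquad(a,y>0).\tag{15}$$

**Lemma 5.** *Let $0<c<1$. Then $f_j\in\mathcal C_+$ for all $j\ge1$, and $\nu(Pf)>\nu(f)$ for all $f\in\mathcal C_+$.*

*Proof.* We first show that $K_a\chi_{-k}\in\mathcal C$ for $k>0$, by the usual renewal argument for overshoots. Let the motion (4), with $\epsilon=0$, continue beyond the passage time until $z$ next vanishes. Let $O_a$ be the additional distance covered. Optional stopping of $x+z$ and of $e^{-kx}\chi_{-k}(z)$ over this last stretch gives

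$$\mathbb EO_a=K_a\mathrm{id},\qquad K_a\chi_{-k}=\chi_{-k}(0)\,\mathbb Ee^{-kO_a}.$$

Here $\chi_{-k}$ is bounded on $z\ge0$. It is also positive there, because the zeros of $\mathrm{He}_n$ lie below $2\sqrt n$.

At the end of the overshoot, $x$ is at its running maximum and $z=0$. The strong Markov property therefore gives

$$\Psi_{a+y}-\Psi_a=\mathbb E\,h(y-O_a),\qquad h(y)=\Psi_y(0)\,1_{y>0}.$$

Taking Laplace transforms in $y$,

$$\int_0^\infty e^{-ky}(\Psi_{a+y}-\Psi_a)\,dy=\mathbb Ee^{-kO_a}\int_0^\infty e^{-ky}h(y)\,dy .$$

The last integral is positive and finite, so (15) yields $K_a\chi_{-k}\in\mathcal C$.

Together with (9) and (13), this shows that $K_\delta P$ preserves $\mathcal C$. It preserves $\mathcal C_+$ because $p_{11}>0$. The second part of Lemma 4 likewise gives $K_\delta e^{-\lambda z^2}\in\mathcal C$.

Next we show that $f_1\in\mathcal C_+$. As $a\downarrow0$, $\Psi_a$ decreases to a function $\Psi_0$ that vanishes for $z>0$ and is nonnegative for $z<0$. Since $|\Psi_a|\le Cw^{1/2}$ for $a\le\delta$, we have $P\Psi_a\to P\Psi_0$ in $\mathcal B$.

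The function $P\Psi_0$ is a positive mixture of $e^{-(cz+y)^2/[2(1-c^2)]}$ with $y>0$. On $z\ge0$, each decaying exponential is a positive mixture of centered Gaussians. Hence $P\Psi_0$ is, on $z\ge0$, a positive mixture of the functions $e^{-\lambda z^2}$, with finite total mass. As $K_\delta$ uses only the values on $z\ge0$, we get $K_\delta P\Psi_0\in\mathcal C$.

Now apply $K_\delta P$ to

$$\Psi_\delta=(\Psi_\delta-\Psi_{\delta/2})+(\Psi_{\delta/2}-\Psi_a)+\Psi_a$$

and let $a\downarrow0$. This gives $f_1\in\mathcal C_+$, and then $f_j\in\mathcal C_+$ for all $j\ge1$.

Finally, $\nu(\chi_k)\ge0$ for both signs of $k$. By (9) and (13), $\nu(P\chi_l)-\nu(\chi_l)\ge1-c^2$ for $l>0$. The last assertion follows by linearity and continuity. ∎

These lemmas determine the sign at every lag.

**Theorem 1.** *Consider the neuron (1) with one synapse, in the limit (3). For each $j\ge1$, $\operatorname{Cov}(T_0,T_j)/\langle T\rangle^2$ converges to the number $\gamma_j$ of (11), which depends on $\delta$ and $\tau_r/\tau_s$ but not on $\theta$. If $\tau_r=0$, all $\gamma_j$ vanish. For every $\delta>0$ and every $0<\tau_r/\tau_s<\infty$,*

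$$\gamma_1<\gamma_2<\gamma_3<\dots<0,\qquad \gamma_j\to0 .$$

*In the latter case $\rho_j<0$ for each fixed $j$ and all sufficiently small $\epsilon$.*

*Proof.* If $c=1$, then $\pi=\nu$ and $\nu(f_j)=\nu(\Psi_\delta)$. If $c<1$, Lemma 5 gives

$$\nu(f_{j+1})=\nu(Pf_j)>\nu(f_j).$$

Now $\nu(f_j)$ is the mean of $P\Psi_\delta$ under the law $\nu(PK_\delta)^{j-1}$. These laws have bounded $w$-moments, so their Cesàro means converge to the unique invariant law $\pi$. The sequence $\nu(f_j)$ therefore increases strictly to $\pi(P\Psi_\delta)$. ∎

The size of the effect is explicit for long refractory periods. As $c\to0$, differentiation of the Gaussian kernel gives

$$P\Psi_\delta=\varphi(\Psi_\delta)+cz\,\varphi(z\Psi_\delta)+o(c)$$

in $\mathcal B$, while $\pi\to\varphi K_\delta$. Put $D=\sum_n\beta_ne^{-\sqrt n\delta}$. By (10), $\varphi(\Psi_\delta)=\delta+\alpha-D$ and $\varphi(z\Psi_\delta)=-1$, and the means of $\nu$ and $\varphi K_\delta$ are $\alpha$ and $\alpha-D$. Hence

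$$\gamma_1\sim-\frac{D}{\delta+\alpha-D}\;e^{-\tau_r/\tau_s}.\tag{16}$$

The prefactor approaches approximately $0.56$ as $\delta\to0$.

## IV. Multiple synaptic inputs at high threshold

We now allow any number of synapses, with arbitrary fixed $\tau_i,\sigma_i>0$. Let $U$ be the stationary free potential. From (1),

$$a_i:=\operatorname{Cov}(I_i,U)=\frac{\sigma_i^2}{1+\tau_i},\qquad \lambda_0:=\operatorname{Var}U=\sum a_i,\qquad \lambda_2:=\operatorname{Var}\dot U=\sum\frac{a_i}{\tau_i}.$$

By Rice's formula, the mean spacing between upcrossings of $\theta$ is

$$L=2\pi\sqrt{\lambda_0/\lambda_2}\;e^{\theta^2/2\lambda_0}.$$

We let $\theta\to\infty$ with

$$\frac{\theta\tau_r\sqrt{\lambda_2}}{\lambda_0}\to A,\qquad \frac{2\theta(\theta-\eta)}{\lambda_0}\to B^2,\qquad A,B\ge0,\quad A+B>0.\tag{17}$$

A probability is called *negligible* if it is $O(\theta^{-p})$ for every $p$. An interval is called *long* if its duration exceeds $\theta$.

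Let $\Pr^0$ be the Palm law of the free process at an upcrossing. It is obtained by conditioning on $U(0)=\theta$ and weighting by $\dot U(0)_+$ [16,17]. Thus $\dot U(0)=\sqrt{\lambda_2}\,R$ with $\Pr(R>r)=e^{-r^2/2}$. Gaussian regression gives, for $t\ge0$,

$$I(t)=\theta\sum_i\frac{a_i}{\lambda_0}e^{-t/\tau_i}+J(t),\qquad U(-t)=\theta\,\Gamma(t)+Z(t).\tag{18}$$

Here $\Gamma$ is the normalized autocovariance of $U$. The laws of $J$ and $Z$ do not depend on $\theta$, and their suprema over unit intervals have uniformly Gaussian tails. Moreover $J(0)=-Z'(0)=\sqrt{\lambda_2}\,R$ and $Z(0)=0$.

The next lemma is a form of the Poisson limit for high upcrossings [17]. We prove the version we need.

**Lemma 6.** *Let $H$ be the first upcrossing time of the stationary process $U$. With respect to Lebesgue measure times the Palm law of $\xi(0)$, the pair $(H/L,\xi(H))$ has a density $f(u,\xi)\le1$, and $f-e^{-u}\to0$ in $L^1$. For large $\theta$, the passage time from any state $X$ below threshold satisfies*

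$$\Pr(T>jL)\le2^{-j}(1+|X|/\theta^2),\qquad j=1,2,\dots\tag{19}$$

*Proof.* The Palm inversion formula gives

$$f(u,\xi)={\Pr}^0\big(\text{no upcrossing in }(-uL,0)\mid\xi(0)=\xi\big).$$

In (18), $Z$ is negative on an initial interval, and $\Gamma$ stays away from 1 outside every neighborhood of 0. So an upcrossing in $(-\theta,0)$ has probability $o(1)$. By (2), the state at time $-\theta$ is asymptotically stationary and independent of $\xi(0)$.

Put $s(u)=\Pr(H>uL)$. Since $\theta/L\to0$, we obtain $f(u,\cdot)=s(u)+o(1)$ in $L^1$, uniformly in $u$. Integration over $\xi$ gives $-s'=s+o(1)$, so $s(u)\to e^{-u}$. Both $f$ and $e^{-u}$ are probability densities, and the first assertion follows.

For (19), let $\Lambda(X)=1+|X|/\theta^2$. If $|X|\le2\theta^2$, then (2) and the first assertion give $\Pr(T>L)\le e^{-1}+o(1)$. Otherwise $\Pr(T>L)\le1\le\Lambda(X)/3$. In both cases $\mathbb E|X(L)|/\theta^2=o(1)\Lambda(X)$. Hence

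$$\mathbb E[\Lambda(X(L));\,T>L]\le\Lambda(X)/2,$$

and iteration gives (19). ∎

Define

$$r_0=0,\qquad r_{n+1}=A+\sqrt{r_n^2+B^2},\tag{20}$$

and let $N$ be the positive integer-valued variable with $\Pr(N>n)=e^{-r_n^2/2}$.

**Lemma 7.** *Let the neuron spike at time 0 with currents distributed as under $\Pr^0$. Let $N_\theta$ be the number of spikes before its first long interval. Then $N_\theta\to N$ in law, and ${\Pr}^0(N_\theta>n)\le Ce^{-\kappa n}$ up to a negligible term independent of $n$.*

*Proof.* By (18), outside a negligible event we have $I<\theta$ on $[1,2\theta]$. On $[0,1]$ we have $I-\theta\le M-\kappa\theta t$, where $M=\sup_{[0,1]}|J|$. All $N_\theta$ spikes therefore occur by time $M/(\kappa\theta)$. Consecutive ones are separated by at least

$$\tau_r+\frac{\theta-\eta}{M+\theta-\eta}\ge\frac{\kappa}{\theta(1+M)} .$$

Hence $N_\theta\le C(1+M)^2$, which gives the tail bound.

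Now use the time $s=\theta\sqrt{\lambda_2}\,t/\lambda_0$ and the potential $x=\theta(v-\theta)/\lambda_0$. By (18), $(I-\theta)/\sqrt{\lambda_2}\to R-s$ locally uniformly. The limiting motion is $dx/ds=R-s$, with threshold 0, reset $-B^2/2$ and refractory period $A$.

A spike emitted at speed $y>A+B$ is followed by a transversal crossing at speed $\sqrt{(y-A)^2-B^2}$. A spike emitted at speed $y<A+B$ is the last one. Unless $R$ equals one of the $r_n$, the number of spikes thus converges, and its limit exceeds $n$ exactly when $R>r_n$. ∎

Let $N_1,N_2,\dots$ be independent copies of $N$, and set

$$m=\mathbb EN=\sum_{n\ge0}e^{-r_n^2/2},\qquad u_j=\sum_{i\ge1}\Pr(N_1+\dots+N_i=j).$$

**Theorem 2.** *For any fixed set of synapses, in the limit (17), the firing rate is asymptotic to $m/L$ and, for each $j\ge1$,*

$$\rho_j\to\frac{m\,u_j-1}{2m-1}.\tag{21}$$

*The limit of $\rho_1$ is strictly negative whenever $A>0$. All the limits vanish when $A=0$.*

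*Proof.* Lemma 1 and (19) give

$$\langle e^{|\xi_0|}\rangle\le C\theta^2L\,(1+\langle|\xi_0|\rangle).$$

Jensen's inequality implies $\langle|\xi_0|\rangle\le C\theta^2$, and then $\Pr(|\xi_0|>\theta^3)$ is negligible. By (19), all moments of $T/L$ are bounded. It therefore suffices to find the limiting law of $(T_0,\dots,T_j)/L$.

Suppose that $|\xi|\le\theta^3$ at a spike, and measure time from that spike. Outside a negligible event, $|\xi|\le2\theta^3$ on $[0,2\theta]$ and $I<\theta$ on $[\theta/2,2\theta]$. This has two consequences.

First, one of the next $\theta^7$ intervals is long. Indeed, the count in Lemma 1 allows only $O(\theta^6)$ spikes before time $\theta/2$.

Second, the next interval is long exactly when no spike has occurred by time $\theta/2$. Apply (2) between the times $\theta/2$ and $\theta$. Up to a negligible error in total variation, a long interval and the currents at its end are independent of the past and distributed as $(\theta+H,\xi(H))$.

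Let $\Pr^*$ describe the neuron started at a spike with currents $\xi(H)$. By this regeneration property and Lemmas 6 and 7, the sequence $T_n/L$ converges under $\Pr^*$ to a succession of independent blocks. Each block consists of $N-1$ zeros followed by a unit exponential variable, which is the long interval. The bound $f\le1$ and (19) also give

$${\Pr}^*(N_\theta>n)\le n\,{\Pr}^0(N_\theta>n)+\Pr(H>nL)\le Ce^{-\kappa n}$$

for $1\le n\le\theta^7$, up to a negligible term.

Decompose the stationary sequence according to its last long interval before index 0. If $p$ is the probability that an interval is long and $g$ is bounded and continuous, then

$$\Big\langle g\Big(\tfrac{T_0}{L},\dots,\tfrac{T_j}{L}\Big)\Big\rangle=p\sum_{0\le n<\theta^7}\mathbb E^*\Big[g\Big(\tfrac{T_n}{L},\dots,\tfrac{T_{n+j}}{L}\Big);\,N_\theta>n\Big]+o(1).$$

The tail bound lets us pass to the limit in the sum, and $g=1$ gives $p\to1/m$. In the limit, the long intervals are thus independent exponentials placed on a stationary renewal set with spacings $N_i$. Consequently

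$$\frac{\langle T\rangle}{L}\to\frac1m,\qquad \frac{\langle T^2\rangle}{L^2}\to\frac2m,\qquad \frac{\langle T_0T_j\rangle}{L^2}\to\frac{u_j}{m},$$

which gives the rate and (21).

For the sign, (20) gives

$$r_{n+1}^2-r_n^2=A^2+B^2+2A\sqrt{r_n^2+B^2}\ \ge\ r_1^2 .$$

If $A>0$, the inequality is strict for $n\ge1$. Then $m<(1-e^{-r_1^2/2})^{-1}=1/u_1$. If $A=0$, then $N$ is geometric and $u_j=1/m$ for all $j\ge1$. ∎

When $B=0$ we have $r_n=nA$, and the result is expressed by a Jacobi theta function:

$$\rho_1\to\frac{(1-q)(1+\vartheta)-2}{2\vartheta},\qquad \vartheta=\sum_{n\in\mathbb Z}q^{n^2},\qquad q=e^{-A^2/2}.\tag{22}$$

At $A=0.7$ this is approximately $-0.14$. For one synapse, $A$ is the threshold in standard deviations of $U$, multiplied by $\tau_r/\sqrt{\tau_m\tau_s}$. With $\tau_m=25$ ms and $\tau_s=2$ ms as in Ref. [5], the value $0.7$ corresponds to $\tau_r=2$ ms and a threshold of 2.5 standard deviations. This only indicates the scale, since we have not bounded the error at finite $\theta$.

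## V. Conclusions

A leaky IF neuron reset near threshold can have negatively correlated intervals although it has no adaptation and its input is positively correlated at all times. In both limits studied, the refractory period is the cause.

Without refractoriness, the current has the same limiting law at every spike of a burst. This is the Milne law for a fast synapse and the Rayleigh law at high threshold. A finite refractory period lowers the current from one spike to the next, so a burst is less likely to stop at its first spike than at a typical one. Long intervals then repel each other.

For a fast synapse the repulsion holds at every lag, every reset distance on the scale of the boundary layer and every finite positive $\tau_r/\tau_s$. At high threshold the synapses enter only through the two numbers $A$ and $B$. Neither theorem covers a reset at a fixed distance from threshold. Within their range, they show that negative interval correlations are not by themselves evidence of adaptation.
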